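# SECOND ORDER OPTIMALITY CONDITIONS FOR CONTROL PROBLEMS WITH FINITELY MANY POINTWISE STATE CONSTRAINTS IN CRITICAL AND SUPERCRITICAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a constraint on a point value of the state is still a constraint at second order when its Green function is not square integrable. We consider semilinear elliptic equations with distributed or Neumann control and semilinear parabolic equations with distributed control. The control is bounded and enters linearly, the cost integrand is uniformly convex in the control, and there are finitely many point constraints. Under the usual regularity assumption we prove necessary and sufficient second order conditions with no gap. A constraint with zero multiplier may remain in the critical cone or disappear from it. In exactly one dimension (three for Neumann control, two for the heat equation, four for distributed elliptic control) it may instead become a quadratic penalty. The coefficient of this penalty is explicit and involves the Hamiltonian on the whole control interval. Consequently, local optimality in $L^2$ can depend on a control bound that is nowhere active.

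**Mathematics Subject Classification.** 49K20, 49K40, 35J61, 35K58.

## 1. Introduction

This paper deals with control problems having bounds $\alpha\le u\le\beta$ and finitely many constraints $y_u(x_j)=\sigma_j$ or $y_u(x_j)\le\sigma_j$. For distributed elliptic control in dimension $n\le3$, Casas [4] proved second order conditions of the same form as in finite dimension. The Hessian of the Lagrangian is tested on directions $h$ whose linearized state $z_h$ satisfies $z_h(x_j)=0$ or $z_h(x_j)\le0$ at the active points.

In [4] the Green function $\varphi_j$ with pole $x_j$ belongs to $L^2$. The problem makes sense without this property, since the controls are bounded. But then a direction may violate the linearized constraint, and the violation may be repaired by a variation of the control concentrated at $x_j$. Our question is what such a repair costs at second order. The answer depends on the following classification.

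| Control | subcritical ($\varphi_j\in L^2$) | critical | supercritical |
|---|---|---|---|
| elliptic, distributed ($n\ge3$) | $n=3$ | $n=4$ | $n\ge5$ |
| elliptic, Neumann, boundary points ($n\ge3$) | none | $n=3$ | $n\ge4$ |
| parabolic, distributed | $n=1$ | $n=2$ | $n\ge3$ |

We assume that the control enters linearly and that the cost integrand is uniformly convex in it. We show that raising or lowering $y(x_j)$ by $t$ through concentration costs $t^2/(2\kappa_j^\pm)$ at second order, and we compute $\kappa_j^\pm\in[0,+\infty]$ in all cases. The value $0$ gives the classical constraint and the value $+\infty$ removes it. Intermediate values occur only in the critical dimension.

For instance, take Neumann control in dimension three, principal part $-\Delta$, and control cost $\frac N2u^2$. Suppose that the only state constraint, $y(x_1)\le\sigma_1$, is active with zero multiplier, and that the gradient $\bar d$ of the cost $J$ satisfies $\bar d(x_1)<0$. Then a regular stationary control $\bar u$ has quadratic growth in an $L^2$ neighborhood if and only if
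$$
J''(\bar u)h^2+\frac{2\pi N}{\log\big(1+N(\beta-\alpha)(x_1)/|\bar d(x_1)|\big)}\,\max\{z_h(x_1),0\}^2>0
$$
for every $h\neq0$ that is critical for the control bounds alone.

The general conditions are Theorems 5.1 and 5.2. They require no strict complementarity and no assumption on the shape of the contact sets. We also characterize quadratic growth in $L^\infty$ neighborhoods and expand the optimal value to second order. An elliptic example shows that growth in $L^2$ and in $L^\infty$ neighborhoods are different properties in the critical dimension. It also shows that the sufficient condition of [4] is no longer sufficient in supercritical dimensions.

The closest earlier results are [4] and those of Casas and Mateos [7] and Casas and Tröltzsch [9] on finitely many constraints. In all of them the derivatives of the constraints are continuous in $L^2$. We do not treat constraints imposed on a continuum. For these, sufficient conditions go back to Casas, Tröltzsch and Unger [10]. Casas, de los Reyes and Tröltzsch [6] obtained them on a non-extended cone in the subcritical dimensions. Beyond those dimensions, Krumbiegel and Rehberg [13], Casas, Mateos and Rösch [8], and Casas, Chrysafinos and Mateos [5] give sufficient conditions on extended cones. We know of no explicit necessary and sufficient conditions for point constraints in the critical or supercritical cases.

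Our scheme of matching lower and upper estimates is that of second order epi-derivatives; see Rockafellar [16] and Christof and Wachsmuth [11]. The new term is not the curvature term of semi-infinite programming [3], because the active points cannot move. Variations of large amplitude on small sets were used in second order analysis by Milyutin and Osmolovskii [15] and by Bayen, Bonnans and Silva [2]. From [4] we take the observation that a nonzero multiplier makes the Green function dominate the adjoint state near its pole, and the way of correcting truncated directions.

Section 2 contains the assumptions and the properties of the Green functions, and Section 3 the first order conditions. Concentrated variations are analyzed in Section 4. The main results are proved in Section 5, and Section 6 gives the example.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^{1,1}$ boundary $\Gamma$ and unit normal $\nu$. Let $Ay=-\operatorname{div}(a\nabla y)+a_0y$, where the matrix $a$ is symmetric, Lipschitz and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. We treat three state equations together. In each, $Q$ is the domain of the state, $X$ is that of the control, and the points $x_j$ are distinct.

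**(D)** $Ay+f(x,y)=u$ in $\Omega$, and $y=0$ on $\Gamma$. Here $n\ge3$, $Q=\Omega$, $X=\bar\Omega$ and $x_j\in\Omega$.

**(N)** $Ay+f(x,y)=0$ in $\Omega$, and $a\nabla y\cdot\nu=u$ on $\Gamma$. Here $n\ge3$, $a_0\not\equiv0$, $Q=\Omega$, $X=\Gamma$ and $x_j\in\Gamma$.

**(H)** $\partial_ty+Ay+f(x,y)=u$ in $Q=\Omega\times(0,T)$, with $y=0$ on $\Gamma\times(0,T)$ and $y(0)=y_0\in C_0(\Omega)$. Here $n\ge1$, $X=\bar Q$, the letter $x$ denotes a point of space-time, and $x_j\in\Omega\times(0,T]$.

We write $m$ for the Lebesgue measure on $X$, or the surface measure in case (N). The norm of $L^2(X)$ is $\|\cdot\|$, and $s^\pm=\max\{\pm s,0\}$. Given $\alpha,\beta\in C(X)$ with $\alpha<\beta$, set $U=\{u\in L^\infty(X):\alpha\le u\le\beta\}$. The problem is
$$
(\mathrm P)\quad\begin{cases}\displaystyle\min_{u\in U}J(u)=\int_Q\ell(x,y_u)\,dx+\int_XL(x,y_u,u)\,dm,\\[2mm]
G_j(u):=y_u(x_j)-\sigma_j=0,\quad 1\le j\le n_e,\\
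G_j(u):=y_u(x_j)-\sigma_j\le0,\quad n_e<j\le n_e+n_i.\end{cases}
$$
We denote by $(\mathrm P_\eta)$ the same problem with $\sigma+\eta$ in place of $\sigma$. The following hypotheses hold throughout.

**(A1)** The functions $f,\ell,L$ are measurable in $x$ and of class $C^2$ in the other variables. On bounded sets of these variables, and uniformly in $x$, they are bounded together with their derivatives up to order two, and the second derivatives are Lipschitz. Moreover $f_y\ge0$.

**(A2)** $L_u$ is continuous on $X\times\mathbb R^2$, and $L_{uu}\ge\lambda_L>0$.

It is classical that each $u\in L^\infty(X)$ has a unique state $y_u\in C(\bar Q)$, and that $J$ and $G_j$ are of class $C^2$ on $L^\infty(X)$; see [17].

Consider the linear case $f(x,y)=c(x)y+F(x)$, with $c,F\in L^\infty(Q)$, $c\ge0$, and $y_0=0$ in case (H). The state of $v\in L^\infty(X)$ is then
$$
z(x)=\int_Xg_c(x,\xi)v(\xi)\,dm(\xi)-\int_Qg_c(x,\xi)F(\xi)\,d\xi,\qquad x\in\bar Q. \tag{2.1}
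$$
We use the following standard facts [1, 12, 14]. The Green function $g_c$ is continuous off the diagonal, and $0\le g_c\le g_0$. In cases (D) and (N), $g_0\le C|x-\xi|^{2-n}$. In case (H), $g_0$ is the heat kernel of $A$, extended by zero to nonpositive time differences. It has a Gaussian upper bound, and $g_c\ge e^{-T\|c\|_\infty}g_0$.

Put $K(x,\xi)=|x-\xi|^{2-n}$ in the elliptic cases and $K=g_0$ in case (H). Thus $g_c\le CK$ with $C$ independent of $c$. Put also
$$
\gamma=\frac n{n-2}\ \text{ in (D)},\qquad\gamma=\frac{n-1}{n-2}\ \text{ in (N)},\qquad\gamma=\frac{n+2}n\ \text{ in (H)}.
$$
The subcritical, critical and supercritical cases are $\gamma>2$, $\gamma=2$ and $\gamma<2$.

**Lemma 2.1.** *For some $p>1$ and all $x,\xi\in\bar Q$, $r>0$,*
$$
\int_Q\big[K(x,\cdot)^p+K(\cdot,x)^p\big]+\int_X\big[K(x,\cdot)^p+K(\cdot,x)^p\big]\,dm\le C, \tag{2.2}
$$
$$
\int_{Q\cap B_r(x)}K(x,\zeta)K(\zeta,\xi)\,d\zeta\le Cr\,K(x,\xi). \tag{2.3}
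$$
*Moreover, for each $c$ we have $K(x_j,\cdot)\le C_c(1+g_c(x_j,\cdot))$ and*
$$
\lim_{\tau\to\infty}\tau^\gamma\,m\{\xi\in X:g_c(x_j,\xi)>\tau\}=\omega_j\in(0,\infty). \tag{2.4}
$$
*If $\gamma=2$, then, with $a$ and $\nu$ evaluated at $x_j$,*
$$
\omega_j=\frac1{32\pi^2\sqrt{\det a}}\ \text{ in (D)},\quad
\omega_j=\frac1{4\pi\sqrt{(a\nu\cdot\nu)\det a}}\ \text{ in (N)},\quad
\omega_j=\frac1{16\pi\sqrt{\det a}}\ \text{ in (H)}.
$$

*Proof.* Direct integration gives (2.2) for $1<p<\gamma$. In case (H), (2.3) follows from the semigroup property. In the elliptic cases it follows from
$$K(x,\zeta)K(\zeta,\xi)\le2^{n-2}K(x,\xi)\,[K(x,\zeta)+K(\zeta,\xi)].$$

For the remaining assertions we recall the behavior at the pole. Consider $r^{n-2}g_c(x_j,x_j+r\zeta)$ in the elliptic cases and $r^ng_c(x_j,x_j+(r\zeta,-r^2s))$ in case (H). These functions obey the above upper bounds uniformly in $r$. They are equicontinuous away from the origin by the De Giorgi–Nash estimates. Every limit as $r\to0$ is a fundamental solution of the principal part frozen at $x_j$, in a half-space with the conormal condition in case (N). The upper bound determines this solution uniquely.

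In the elliptic cases this gives
$$
g_c(x_j,\xi)=\frac{\vartheta+o(1)}{(n-2)|S^{n-1}|\sqrt{\det a}}\,\big[a^{-1}(\xi-x_j)\cdot(\xi-x_j)\big]^{(2-n)/2}\quad\text{as }\xi\to x_j,
$$
with $\vartheta=1$ in (D) and $\vartheta=2$ in (N). The bound on $K(x_j,\cdot)$ and (2.4) follow. To obtain the constants, use that $\{a^{-1}\zeta\cdot\zeta<1\}$ has volume $\frac{\pi^2}2\sqrt{\det a}$ for $n=4$. For $n=3$ its section by $\nu^\perp$ has area $\pi\sqrt{\det a/(a\nu\cdot\nu)}$.

In case (H), the bound on $K(x_j,\cdot)$ was stated above. The sets where the rescaled functions exceed $1$ are uniformly bounded. Dominated convergence gives (2.4), where $\omega_j$ is the measure of the set on which the frozen heat kernel exceeds $1$. For $n=2$ and $s_0=(4\pi\sqrt{\det a})^{-1}$, this measure is $\sqrt{\det a}\int_0^{s_0}4\pi s\log(s_0/s)\,ds=\pi s_0^2\sqrt{\det a}$. □

## 3. First order optimality conditions

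Fix a feasible control $\bar u$ with state $\bar y$, and let $I_0=\{j:G_j(\bar u)=0\}$. Derivatives of $f,\ell,L$ written without arguments are evaluated along $(\bar y,\bar u)$. Let $g=g_c$ with $c=f_y$, and define
$$
z_h=\int_Xg(\cdot,\xi)h(\xi)\,dm(\xi),\qquad\varphi_j=g(x_j,\cdot),\qquad
\varphi_0=\int_Qg(x,\cdot)\ell_y\,dx+\int_Xg(x,\cdot)L_y\,dm(x).
$$
By (2.2), $\varphi_0$ is continuous. By (2.4), $\varphi_j\in L^2(X)$ if and only if $\gamma>2$. For bounded $h$ we have $G_j'(\bar u)h=\int_X\varphi_jh\,dm$, and we keep this notation whenever $\varphi_jh\in L^1(X)$.

The regularity assumption of [4, 9] reads
$$
\begin{cases}\text{there are }\varepsilon_0>0\text{ and }\bar w_j\in L^\infty(X),\ j\in I_0,\text{ vanishing outside}\\ \{\alpha+\varepsilon_0<\bar u<\beta-\varepsilon_0\},\text{ with }G_i'(\bar u)\bar w_j=\delta_{ij}\text{ for }i,j\in I_0.\end{cases} \tag{3.1}
$$
We may suppose that the $\bar w_j$ vanish near all the points $x_i$. Indeed, cutting them off on small balls leaves the matrix $(G_i'(\bar u)\bar w_j)$ invertible, and we can then take linear combinations.

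The next result is [9, Theorem 2.1] applied to (P).

**Theorem 3.1.** *If $\bar u$ is a local solution of* (P) *in the sense of $L^\infty(X)$ and* (3.1) *holds, then there is $\bar\lambda\in\mathbb R^{n_e+n_i}$ such that*
$$
\bar\lambda_j\ge0\ \text{ and }\ \bar\lambda_jG_j(\bar u)=0\quad\text{for }j>n_e, \tag{3.2}
$$
$$
\int_X\bar d\,(u-\bar u)\,dm\ge0\quad\forall u\in U, \tag{3.3}
$$
*where $\bar\varphi=\varphi_0+\sum_j\bar\lambda_j\varphi_j$ and $\bar d=L_u+\bar\varphi$.*

From now on $\bar u$ is a feasible control satisfying (3.2)–(3.3) with a fixed $\bar\lambda$. Assumption (3.1) is used only where stated. We set $\mathcal L=J+\sum_j\bar\lambda_jG_j$ and
$$
H(x,s)=L(x,\bar y(x),s)+\bar\varphi(x)s,\qquad W(x,s)=H(x,\bar u(x)+s)-H(x,\bar u(x)),
$$
$$
e(u)=\int_XW(x,u-\bar u)\,dm.
$$
Up to terms independent of the control, $H$ is the Hamiltonian. We write $H_u$ for its derivative in the second variable.

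**Lemma 3.1.** *The functions $\bar u$ and $\bar d$ are continuous on $X\setminus\{x_j:\bar\lambda_j\ne0\}$. On this set, $\bar d\ge0$ where $\bar u<\beta$, and $\bar d\le0$ where $\bar u>\alpha$. If $\alpha(x)\le\bar u(x)+s\le\beta(x)$, then*
$$
|\bar d||s|+\tfrac{\lambda_L}2s^2\le W(x,s)\le|\bar d||s|+Cs^2,\qquad(1+|\bar d|)s^2\le C\,W(x,s). \tag{3.4}
$$
*Finally,*
$$
K(x_j,\cdot)\le C(1+|\bar d|)\ \text{ on }X\quad\text{if }\bar\lambda_j\ne0. \tag{3.5}
$$

*Proof.* By (3.3), $\bar u(x)$ is the projection onto $[\alpha(x),\beta(x)]$ of the unique zero of $H_u(x,\cdot)$. Together with (A2), this gives the continuity and the signs. Taylor's formula and the boundedness of $s$ give (3.4). For (3.5), note that $|\bar\lambda_j|\varphi_j\le|\bar d|+C$ near $x_j$ and that $\varphi_j$ is bounded elsewhere. Then apply Lemma 2.1. □

## 4. Variations concentrated at a constraint point

For $j\in I_0$ we define the *upward compliance*
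$$
\kappa_j^+=\begin{cases}
0&\text{if }\bar\lambda_j\ne0\ \text{ or }\displaystyle\int_{\{\bar u<\beta\}}\varphi_j^2\,dm<\infty,\\[3mm]
\displaystyle2\omega_j\int_{\alpha(x_j)}^{\beta(x_j)}\frac{ds}{|H_u(x_j,s)|}&\text{if }\bar\lambda_j=0,\ \gamma=2\text{ and }\bar d(x_j)>0,\\[3mm]
+\infty&\text{otherwise.}
\end{cases} \tag{4.1}
$$
The *downward compliance* $\kappa_j^-$ is defined in the same way, with $\{\bar u>\alpha\}$ and $\bar d(x_j)<0$. In the second line of (4.1) we have $\bar u=\alpha$ near $x_j$. Hence the first two lines exclude each other, and the value in the second is finite and positive.

Let $X_{j,r}=X\cap B_r(x_j)$. We prove the next two lemmas for the sign $+$; the other sign is symmetric.

**Lemma 4.1.** *Let $\kappa_j^\pm<\infty$ and $\varepsilon>0$. For all sufficiently small $r$,*
$$
\Big(\int_{X_{j,r}}\varphi_jv^\pm\,dm\Big)^2\le2(\kappa_j^\pm+\varepsilon)\int_{X_{j,r}}W(x,v)\,dm\qquad\forall v\in U-\bar u. \tag{4.2}
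$$

*Proof.* If $\bar\lambda_j\ne0$, then (3.4) and (3.5) bound the left hand side by
$$\int_{X_{j,r}}\varphi_j\,dm\int_{X_{j,r}}\varphi_jv^2\,dm\le C\int_{X_{j,r}}\varphi_j\,dm\int_{X_{j,r}}W(x,v)\,dm.$$
If $\varphi_j\in L^2(\{\bar u<\beta\})$, it is bounded by $C\int_{X_{j,r}\cap\{\bar u<\beta\}}\varphi_j^2\,dm\int_{X_{j,r}}W(x,v)\,dm$, because $v^+=0$ where $\bar u=\beta$. In both cases the first integral tends to zero with $r$.

It remains to treat the second line of (4.1). Put
$$R=\beta(x_j)-\alpha(x_j),\qquad\psi(s)=H_u(x_j,\alpha(x_j)+s), \tag{4.3}$$
so that $\psi(s)\ge\bar d(x_j)>0$ for $s\ge0$. Fix $\theta\in(0,1)$. For small $r$ we have on $X_{j,r}$
$$\bar u=\alpha,\qquad0\le v\le R+\theta,\qquad\partial_sW(x,s)\ge(1-\theta)\psi(s)\quad(0\le s\le R+\theta).$$
For small $r$ we also have $m(X_{j,r}\cap\{\varphi_j>\tau\})\le(\omega_j+\theta)\tau^{-2}$ for all $\tau>0$. This follows from (2.4) for large $\tau$, and from $m(X_{j,r})\to0$ for the other values. Hence every measurable $E\subset X_{j,r}$ satisfies
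$$
\int_E\varphi_j\,dm\le\int_0^\infty\min\{m(E),(\omega_j+\theta)\tau^{-2}\}\,d\tau=2\sqrt{(\omega_j+\theta)\,m(E)}.
$$
As in Hölder's inequality for Lorentz spaces, we apply this to the level sets $E_s=X_{j,r}\cap\{v>s\}$:
$$
\Big(\int_{X_{j,r}}\varphi_jv\,dm\Big)^2\le4(\omega_j+\theta)\Big(\int_0^{R+\theta}m(E_s)^{1/2}ds\Big)^2
\le4(\omega_j+\theta)\int_0^{R+\theta}\frac{ds}{\psi(s)}\int_0^{R+\theta}\psi(s)\,m(E_s)\,ds.
$$
The last integral is at most $(1-\theta)^{-1}\int_{X_{j,r}}W(x,v)\,dm$. Taking $\theta$ small gives (4.2). □

**Lemma 4.2.** *Let $\kappa_j^\pm>0$ and $\zeta>0$. For all small $t>0$ there is $b_t\in U-\bar u$, with $\pm b_t\ge0$ and vanishing outside $X_{j,r(t)}$, where $r(t)\to0$, such that*
$$
\int_X\varphi_j|b_t|\,dm=\zeta t,\qquad\limsup_{t\to0}\frac1{t^2}\int_XW(x,b_t)\,dm\le\frac{\zeta^2}{2\kappa_j^\pm}. \tag{4.4}
$$

*Proof.* By a diagonal argument, it is enough to construct $b_t$ supported in any prescribed $X_{j,r}$, with an arbitrarily small error in the inequality. Since $\kappa_j^+>0$, we have $\bar\lambda_j=0$, $\int_{\{\bar u<\beta\}}\varphi_j^2\,dm=\infty$ and $\gamma\le2$.

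(1) Suppose $\bar u(x_j)>\alpha(x_j)$. For small $r$ we have $\bar d=0$ on $X_{j,r}\cap\{\bar u<\beta\}$. Let
$$E=X_{j,r}\cap\{\bar u<\beta-\theta\}\cap\{\varphi_j<1/\theta\},\qquad\Lambda=\int_E\varphi_j^2\,dm.$$
Then $\Lambda\to\infty$ as $\theta\to0$. For fixed $\theta$ and small $t$, the function $b_t=\zeta t\Lambda^{-1}\varphi_j\chi_E$ belongs to $U-\bar u$ and satisfies the equality in (4.4). By (3.4), $\int_XW(x,b_t)\,dm\le C\zeta^2t^2/\Lambda$.

(2) Suppose $\bar u(x_j)=\alpha(x_j)$. With the notation (4.3), $\psi$ is strictly increasing and $\psi(0)=\bar d(x_j)\ge0$. Fix $\theta\in(0,R)$ and put $\psi_\theta=\psi+\theta$. Near $x_j$ we have $\bar u+R-\theta\le\beta$, and $\partial_sW(x,s)\le\psi_\theta(s)$ for $0\le s\le R-\theta$. For $\mu>0$ define
$$
b^\mu(x)=\big|\{s\in(0,R-\theta):\psi_\theta(s)<\mu\varphi_j(x)\}\big|.
$$
This function vanishes outside $\{\varphi_j>\theta/\mu\}$, a set which shrinks to $x_j$ as $\mu\to0$. So $b^\mu\in U-\bar u$ for small $\mu$. Its level sets are $\{b^\mu>s\}=\{\varphi_j>\psi_\theta(s)/\mu\}$ for $0<s<R-\theta$.

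By (2.4), $\int_{\{\varphi_j>\tau\}}\varphi_j\,dm=(\frac{\gamma\omega_j}{\gamma-1}+o(1))\tau^{1-\gamma}$. Put $M_\theta=\int_0^{R-\theta}\psi_\theta^{1-\gamma}ds$. Integrating over the level sets, we obtain, as $\mu\to0$,
$$
P(\mu):=\int_X\varphi_jb^\mu\,dm=\Big(\frac{\gamma\omega_jM_\theta}{\gamma-1}+o(1)\Big)\mu^{\gamma-1},\qquad
\int_XW(x,b^\mu)\,dm\le(\omega_jM_\theta+o(1))\mu^\gamma.
$$
Since $P$ is continuous, we can choose $\mu=\mu(t)\to0$ with $P(\mu)=\zeta t$. Then $b_t=b^{\mu(t)}$ satisfies
$$
\frac1{t^2}\int_XW(x,b_t)\,dm\le\zeta^2\Big(\frac{(\gamma-1)^2}{\gamma^2\omega_jM_\theta}+o(1)\Big)\mu^{2-\gamma}.
$$
If $\gamma<2$, the right hand side tends to $0$. If $\gamma=2$, it tends to $\zeta^2/(4\omega_jM_\theta)$, and $2\omega_jM_\theta\to\kappa_j^+$ as $\theta\to0$. This includes the case $\bar d(x_j)=0$, where $\psi(s)\le Cs$ and both sides are infinite. □

## 5. Second order optimality conditions

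The directions that are critical for the control bounds form the cone
$$
S_{\bar u}=\{h\in L^2(X):\ \bar dh=0,\ \ h\ge0\text{ where }\bar u=\alpha,\ \ h\le0\text{ where }\bar u=\beta\}.
$$
The second derivative of the Lagrangian is $\mathcal L''(\bar u)h^2=\int_XL_{uu}h^2\,dm+q(h)$, where
$$
q(h)=\int_Q(\ell_{yy}-\bar\varphi f_{yy})z_h^2\,dx+\int_X(L_{yy}z_h^2+2L_{yu}z_hh)\,dm.
$$
Lemma 5.1 shows that this expression is well defined on $S_{\bar u}$ in every dimension.

Let $I_e=\{j:j\le n_e\text{ or }\bar\lambda_j\ne0\}$. With the conventions $0/0=0$, $s/0=+\infty$ for $s>0$, and $s/\infty=0$, put
$$
p_j(s)=\frac{(s^+)^2}{\kappa_j^-}+\frac{(s^-)^2}{\kappa_j^+}\quad(j\in I_e),\qquad p_j(s)=\frac{(s^+)^2}{\kappa_j^-}\quad(j\in I_0\setminus I_e).
$$
Let $I_1=\{j\in I_0:p_j\not\equiv0\}$. For $\eta\in\mathbb R^{n_e+n_i}$ define
$$
\Phi_\eta(h)=\mathcal L''(\bar u)h^2+\sum_{j\in I_1}p_j\big(G_j'(\bar u)h-\eta_j\big) \tag{5.1}
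$$
if $h\in S_{\bar u}$ and $\varphi_jh\in L^1(X)$ for all $j\in I_1$. Otherwise set $\Phi_\eta(h)=+\infty$. The *cone of critical directions* is
$$C_{\bar u}=\{h\in L^2(X):\Phi_0(h)<+\infty\}.$$

We need three lemmas. The first two concern sequences satisfying
$$
u_k=\bar u+t_kh_k\in U,\qquad0<t_k\to0,\qquad e(u_k)\le Ct_k^2,\qquad h_k\rightharpoonup h\ \text{ in }L^2(X). \tag{5.2}
$$

**Lemma 5.1.** *The form $\mathcal L''(\bar u)$ is continuous on $S_{\bar u}$ for the $L^2$ norm, and*
$$|\mathcal L(u)-J(\bar u)|\le Ce(u)\qquad\forall u\in U. \tag{5.3}$$
*If* (5.2) *holds, then $h\in S_{\bar u}$, $y_{u_k}\to\bar y$ uniformly, and*
$$
\mathcal L(u_k)=J(\bar u)+e(u_k)+\tfrac12t_k^2\,q(h)+o(t_k^2), \tag{5.4}
$$
$$
\Big|\frac{G_j(u_k)}{t_k}-\int_X\varphi_jh_k\,dm\Big|\le o(1)\Big(1+\int_X\varphi_j|h_k|\,dm\Big),\qquad j\in I_0. \tag{5.5}
$$

*Proof.* For $v\in L^2(X)$ let $Z_v=\int_XK(\cdot,\xi)|v(\xi)|\,dm(\xi)$. Then $|z_v|\le CZ_v$, and $Z_v^2\le C\int_XK(\cdot,\xi)v(\xi)^2\,dm(\xi)$ by (2.2). From (2.2), (2.3) and (3.5) we get
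$$
\int_{Q\cap B_r(x_j)}\varphi_jZ_v^2\,dx\le Cr\int_X(1+|\bar d|)v^2\,dm\qquad\text{if }\bar\lambda_j\ne0, \tag{5.6}
$$
$$
\int_XZ_v^2\,dm+\int_Q(1+|\bar\varphi|)Z_v^2\,dx\le C\int_X(1+|\bar d|)v^2\,dm. \tag{5.7}
$$
Thus $\mathcal L''(\bar u)$ is a bounded quadratic form on the subspace $\{h\in L^2(X):\bar dh=0\}$.

Now let $u\in U$, $v=u-\bar u$ and $w=y_u-\bar y$. Formula (2.1) with $c=\int_0^1f_y(x,\bar y+sw)\,ds$ and $F=0$ gives $|w|\le CZ_v$. By (2.2), $\|Z_v\|_\infty\le C\|v\|_{L^{p'}(X)}$. This quantity is bounded for $u\in U$ and tends to zero with $\|v\|$.

Next put $F=f(x,y_u)-f(x,\bar y)-f_yw$, so that $|F|\le C\|Z_v\|_\infty Z_v$. By (2.1) and (2.3), everywhere in $\bar Q$,
$$
w=z_v-\int_Qg(\cdot,\xi)F(\xi)\,d\xi,\qquad|w-z_v|\le C\|Z_v\|_\infty Z_v. \tag{5.8}
$$
Evaluating at $x_j$ and using $K(x_j,\cdot)\le C(1+\varphi_j)$ proves (5.5).

Fubini's theorem and (5.8) give
$$\int_Q\ell_yw\,dx+\int_XL_yw\,dm+\sum_j\bar\lambda_jw(x_j)=\int_X\bar\varphi v\,dm-\int_Q\bar\varphi F\,dx.$$
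Therefore
$$
\begin{aligned}\mathcal L(u)-J(\bar u)=e(u)&+\int_Q\big[\ell(x,y_u)-\ell(x,\bar y)-\ell_yw-\bar\varphi F\big]dx\\&+\int_X\big[L(x,y_u,u)-L(x,\bar y,u)-L_yw\big]dm.\end{aligned}
$$
Expand the brackets to second order and replace $w$ by $z_v$. By (A1) and (5.8), the pointwise errors are at most $C\|Z_v\|_\infty(1+|\bar\varphi|)Z_v^2$ on $Q$ and $C\|Z_v\|_\infty(v^2+Z_v^2)$ on $X$. With (5.7) and (3.4) this yields
$$
\big|\mathcal L(u)-J(\bar u)-e(u)-\tfrac12q(v)\big|\le C\|Z_v\|_\infty\,e(u),\qquad|q(v)|\le Ce(u).
$$
This proves (5.3), and reduces (5.4) to the convergence $q(h_k)\to q(h)$.

Under (5.2), the sign conditions pass to the weak limit. Also $\int_X|\bar d||h_k|\,dm\le Ct_k$ by (3.4). Weak lower semicontinuity gives $\bar dh=0$, so $h\in S_{\bar u}$.

The map $h\mapsto z_h$ is compact from $L^2(X)$ into both $L^2(Q)$ and $L^2(X)$. Indeed, $\min\{g,M\}$ is a Hilbert–Schmidt kernel. By (2.2) and Schur's test, the remainder has norm at most $CM^{1-p}$. This gives the convergence of all terms of $q(h_k)$ with bounded coefficients. Each $\varphi_j$ with $\bar\lambda_j\ne0$ is bounded outside $B_r(x_j)$. By (5.6) and (3.4), its contribution inside this ball is at most $Cr$, for $h$ and for every $h_k$. Hence $q(h_k)\to q(h)$. □

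**Lemma 5.2.** *Assume* (5.2). *Suppose that $\limsup_kG_j(u_k)/t_k\le\eta_j$ for $j\in I_0$ and $G_j(u_k)/t_k\to\eta_j$ for $j\in I_e$. Then*
$$
\liminf_{k\to\infty}\frac{\mathcal L(u_k)-J(\bar u)}{t_k^2}\ge\frac12\Phi_\eta(h).
$$

*Proof.* For $j\in I_1$ set
$$\mathcal E_j(r)=\liminf_{k\to\infty}t_k^{-2}\int_{X_{j,r}}W(x,t_kh_k)\,dm,\qquad\mathcal E_j=\lim_{r\to0}\mathcal E_j(r).$$
Suppose $\kappa_j^-<\infty$. By Lemma 4.1, and since $\varphi_j$ is bounded away from $x_j$, the integrals $\int_X\varphi_jh_k^-\,dm$ are bounded. As $G_j(u_k)/t_k$ is bounded above, (5.5) shows that the integrals $\int_X\varphi_jh_k^+\,dm$ are bounded too. Thus $\varphi_jh\in L^1(X)$ by weak lower semicontinuity, and the right hand side of (5.5) tends to zero. It follows that
$$
\int_{X\setminus X_{j,r}}\varphi_jh_k\,dm\le\eta_j+o(1)+\int_{X_{j,r}}\varphi_jh_k^-\,dm.
$$
By (4.2), for small $r$,
$$\int_{X\setminus X_{j,r}}\varphi_jh\,dm\le\eta_j+\big(2(\kappa_j^-+\varepsilon)\mathcal E_j(r)\big)^{1/2}.$$
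Letting $r\to0$ and then $\varepsilon\to0$ gives $G_j'(\bar u)h-\eta_j\le(2\kappa_j^-\mathcal E_j)^{1/2}$.

If $j\in I_e$ and $\kappa_j^+<\infty$, the symmetric argument gives $\varphi_jh\in L^1(X)$ and $\eta_j-G_j'(\bar u)h\le(2\kappa_j^+\mathcal E_j)^{1/2}$. Every $j\in I_1$ falls under at least one of these cases. Since at most one term of $p_j(s)$ is nonzero, we obtain
$$
p_j\big(G_j'(\bar u)h-\eta_j\big)\le2\mathcal E_j,\qquad j\in I_1. \tag{5.9}
$$

Taylor's formula gives $t_k^{-2}W(x,t_kh_k)\ge\frac12c_kh_k^2\ge c_kh_kh-\frac12c_kh^2$, where
$$c_k=2\int_0^1(1-s)L_{uu}(x,\bar y,\bar u+st_kh_k)\,ds.$$
The $c_k$ are positive and uniformly bounded, and they converge to $L_{uu}$ in measure. So $c_kh\to L_{uu}h$ in $L^2(X)$. Integrating outside the disjoint sets $X_{j,r}$, $j\in I_1$, and then letting $r\to0$, we find
$$
\liminf_{k\to\infty}\frac{e(u_k)}{t_k^2}\ge\frac12\int_XL_{uu}h^2\,dm+\sum_{j\in I_1}\mathcal E_j.
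$$
Together with (5.4) and (5.9), this proves the lemma. □

**Lemma 5.3.** *Assume* (3.1). *Let $\Phi_\eta(h)<\infty$ and $\varepsilon>0$. Then there are $\tilde h$ with $\|\tilde h-h\|\le\varepsilon$ and, for all small $t>0$, feasible controls $u_t$ of $(\mathrm P_{t\eta})$ such that $(u_t-\bar u)/t$ is bounded, converges weakly to $\tilde h$ in $L^2(X)$, and*
$$
\limsup_{t\to0}\frac{J(u_t)+t\bar\lambda\cdot\eta-J(\bar u)}{t^2}\le\frac12\Phi_\eta(h)+\varepsilon.
$$

*Proof.* (1) Let $E_k$ be the set of points where $|h|\le k$, $\alpha\le\bar u+h/k\le\beta$, and $|x-x_j|\ge1/k$ for all $j$. These sets increase to $X$, up to a null set. The functions
$$
h^k=h\chi_{E_k}+\sum_{j\in I_1}\Big(\int_{X\setminus E_k}\varphi_jh\,dm\Big)\bar w_j
$$
belong to $S_{\bar u}$ and converge to $h$ in $L^2(X)$. They satisfy $G_j'(\bar u)h^k=G_j'(\bar u)h$ for $j\in I_1$. Hence $\Phi_\eta(h^k)\to\Phi_\eta(h)$, and we take $\tilde h=h^k$ with $k$ large. This function is bounded and vanishes near every $x_j$. For small $t$,
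$$\bar u+t\tilde h+t\sum_{j\in I_0}\theta_j\bar w_j\in U\qquad\text{for all }\theta\in\mathbb R^{I_0}\text{ with }|\theta|\le1.$$

(2) Put $\zeta_j=\eta_j-G_j'(\bar u)\tilde h$ for $j\in I_e$, and $\zeta_j=-(G_j'(\bar u)\tilde h-\eta_j)^+$ for $j\in I_0\setminus I_e$. Then $\hat\eta_j:=G_j'(\bar u)\tilde h+\zeta_j$ satisfies $\hat\eta_j\le\eta_j$, with equality on $I_e$.

Since $\Phi_\eta(\tilde h)<\infty$, we have $\kappa_j^\pm>0$ whenever $\pm\zeta_j>0$. Lemma 4.2 provides functions $b_{j,t}$ of constant sign, equal to zero if $\zeta_j=0$, with
$$
\int_X\varphi_jb_{j,t}\,dm=\zeta_jt,\qquad\limsup_{t\to0}\frac1{t^2}\int_XW(x,b_{j,t})\,dm\le\frac12p_j\big(G_j'(\bar u)\tilde h-\eta_j\big).
$$
By (3.4), $b_{j,t}/t$ is bounded in $L^2(X)$. Its support shrinks to $x_j$, so it tends to zero weakly in $L^2(X)$ and strongly in $L^1(X)$. In particular $\int_X\varphi_i|b_{j,t}|\,dm=o(t)$ for $i\ne j$.

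(3) For $|\theta|\le1$ define
$$
u_{t,\theta}=\bar u+t\Big(\tilde h+\sum_{j\in I_0}\theta_j\bar w_j\Big)+\sum_{j\in I_0}b_{j,t}.
$$
For small $t$, the term in parentheses and the functions $b_{j,t}$ have disjoint supports. Also $\bar d=0$ wherever that term is nonzero. Therefore $u_{t,\theta}\in U$, $e(u_{t,\theta})\le Ct^2$, and $\int_X\varphi_j|u_{t,\theta}-\bar u|\,dm\le Ct$. Applying (5.5) along arbitrary sequences $t_k\to0$, $\theta_k\to\theta$, we get
$$
G_j(u_{t,\theta})/t=\hat\eta_j+\theta_j+o(1)\quad\text{uniformly for }|\theta|\le1,\qquad j\in I_0.
$$
By Brouwer's theorem, the map $\theta\mapsto(\theta_j+\hat\eta_j-G_j(u_{t,\theta})/t)_{j\in I_0}$ has a fixed point $\theta_t$, and $\theta_t\to0$.

The control $u_t=u_{t,\theta_t}$ satisfies $G_j(u_t)=t\hat\eta_j$ for $j\in I_0$. The other constraints hold for small $t$ by continuity. So $u_t$ is feasible for $(\mathrm P_{t\eta})$, and $J(u_t)+t\bar\lambda\cdot\eta=\mathcal L(u_t)$. Using the disjoint supports again,
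$$
\limsup_{t\to0}\frac{e(u_t)}{t^2}\le\frac12\int_XL_{uu}\tilde h^2\,dm+\frac12\sum_{j\in I_1}p_j\big(G_j'(\bar u)\tilde h-\eta_j\big).
$$
Now (5.4) concludes the proof. □

We can now state the optimality conditions. They concern the growth inequality
$$
J(\bar u)+\frac\delta2\|u-\bar u\|^2\le J(u). \tag{5.10}
$$

**Theorem 5.1.** *Assume* (3.1). *Suppose that for some $\delta\ge0$, inequality* (5.10) *holds for all feasible controls in an $L^2(X)$ neighborhood of $\bar u$. Then*
$$
\mathcal L''(\bar u)h^2+\sum_{j\in I_1}p_j\big(G_j'(\bar u)h\big)\ge\delta\|h\|^2\qquad\forall h\in C_{\bar u}.
$$
*In particular, the left hand side is nonnegative if $\bar u$ is a local solution in the sense of $L^2(X)$.*

*Proof.* Insert the controls of Lemma 5.3, with $\eta=0$, into (5.10) and divide by $t^2$. Weak lower semicontinuity of the norm gives $\frac\delta2\|\tilde h\|^2\le\frac12\Phi_0(h)+\varepsilon$. Let $\varepsilon\to0$. □

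**Theorem 5.2.** *Let $\bar u$ be a feasible control satisfying* (3.2)–(3.3) *and*
$$
\mathcal L''(\bar u)h^2+\sum_{j\in I_1}p_j\big(G_j'(\bar u)h\big)>0\qquad\forall h\in C_{\bar u}\setminus\{0\}. \tag{5.11}
$$
*Then there are $\delta_0,\rho,M>0$ such that*
$$
J(\bar u)+\delta_0\,e(u)\le J(u)+\bar\lambda\cdot\eta+M|\eta|^2 \tag{5.12}
$$
*for every $\eta$ and every feasible control $u$ of $(\mathrm P_\eta)$ with $\|u-\bar u\|\le\rho$. In particular,* (5.10) *holds with $\delta=\delta_0\lambda_L$ for the feasible controls of* (P) *in this ball.*

*Proof.* If $u$ is feasible for $(\mathrm P_\eta)$, then
$$
J(u)+\bar\lambda\cdot\eta=\mathcal L(u)+\sum_j\bar\lambda_j\big(\eta_j-G_j(u)\big), \tag{5.13}
$$
and every term of the sum is nonnegative. Suppose the theorem is false. Then there are $\eta^k$ and feasible controls $u_k$ of $(\mathrm P_{\eta^k})$ with $\|u_k-\bar u\|\le1/k$ and
$$
\mathcal L(u_k)-J(\bar u)+\sum_j\bar\lambda_j\big(\eta_j^k-G_j(u_k)\big)+k|\eta^k|^2<\frac{e(u_k)}k. \tag{5.14}
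$$
This forces $u_k\ne\bar u$, so $t_k=e(u_k)^{1/2}>0$. Since $\bar d\in L^1(X)$, (3.4) and dominated convergence give $t_k\to0$. By (3.4), the functions $h_k=(u_k-\bar u)/t_k$ are bounded in $L^2(X)$. Thus (5.2) holds along a subsequence.

From (5.3) and (5.14) we obtain $|\eta^k|=o(t_k)$ and $\bar\lambda_j(\eta_j^k-G_j(u_k))=O(t_k^2)$. Hence Lemma 5.2 applies with $\eta=0$, and (5.14) gives $\Phi_0(h)\le0$. By (5.11), $h=0$. But then (5.4) gives $\mathcal L(u_k)-J(\bar u)=t_k^2+o(t_k^2)$, which contradicts (5.14). □

**Remark 5.1.** Under (3.1), condition (5.11) is therefore equivalent to quadratic growth in an $L^2$ neighborhood. If $\gamma>2$, or if all active constraints have nonzero multipliers, every compliance vanishes. Then $C_{\bar u}$ is the cone of [4] and the sum in (5.11) is zero. If $\gamma\le2$, $\bar\lambda_j=0$ and $\alpha(x_j)<\bar u(x_j)<\beta(x_j)$, the $j$-th constraint disappears entirely, even when it is an equality.

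For local optimality in $L^\infty$, let $C_{\bar u}^\infty$ be the cone obtained from the definition of $C_{\bar u}$ by replacing every finite compliance with $0$. It coincides with $C_{\bar u}$ when $\gamma\ne2$.

**Corollary 5.1.** *If $\mathcal L''(\bar u)h^2>0$ on $C_{\bar u}^\infty\setminus\{0\}$, then* (5.10) *holds with some $\delta>0$ for the feasible controls in an $L^\infty(X)$ neighborhood of $\bar u$. Conversely, assume* (3.1), *and let* (5.10) *hold in such a neighborhood with $\delta\ge0$. Then $\mathcal L''(\bar u)h^2\ge\delta\|h\|^2$ on $C_{\bar u}^\infty$.*

*Proof.* For $\rho>0$, replace the bounds by $\max\{\alpha,\bar u-\rho\}$ and $\min\{\beta,\bar u+\rho\}$. These are continuous near the points $x_j$ with $\bar\lambda_j=0$, which is all that Sections 4 and 5 use. Conditions (3.1)–(3.3) are preserved. The sets $S_{\bar u}$, $\{\bar u<\beta\}$ and $\{\bar u>\alpha\}$ do not change. Hence the compliances equal to $0$ or $+\infty$ do not change either, while the others decrease to $0$ as $\rho\to0$. The corresponding functions $\Phi_0^\rho$ therefore increase to $\mathcal L''(\bar u)h^2$ on $C_{\bar u}^\infty$, and to $+\infty$ elsewhere.

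The second assertion follows from Theorem 5.1 applied to the modified problem. For the first, repeat the proof of Theorem 5.2 with $\eta^k=0$ and $\|u_k-\bar u\|_\infty\le1/k$. Lemma 5.2 now gives $\Phi_0^\rho(h)\le0$ for every $\rho$. So $h=0$, and we reach the same contradiction. □

The compliances also govern the sensitivity of the optimal value.

**Theorem 5.3.** *Assume* (3.1) *and* (5.11), *and take $\rho$ from Theorem* 5.2. *Let $V(\eta)$ be the infimum of $J$ over the feasible controls of $(\mathrm P_\eta)$ with $\|u-\bar u\|\le\rho$. Then, for each $\eta$, as $t\downarrow0$,*
$$
V(t\eta)=J(\bar u)-t\,\bar\lambda\cdot\eta+\frac{t^2}2\min_{h\in L^2(X)}\Phi_\eta(h)+o(t^2).
$$

*Proof.* Let $\Delta(t)=t^{-2}[V(t\eta)-J(\bar u)+t\bar\lambda\cdot\eta]$. The function $\Phi_\eta$ is finite at $\sum_{j\in I_0}\eta_j\bar w_j$. So Lemma 5.3 gives $\limsup\Delta(t)\le\frac12\inf\Phi_\eta<+\infty$.

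Take $t_k\to0$ realizing $\liminf\Delta(t)$, and controls $u_k$ admissible in the definition of $V(t_k\eta)$ with $J(u_k)\le V(t_k\eta)+t_k^3$. By (5.12), $e(u_k)\le Ct_k^2$, so (5.2) holds along a subsequence. By (5.3) and (5.13), $G_j(u_k)=t_k\eta_j+O(t_k^2)$ for $j\in I_e$. Lemma 5.2 and (5.13) yield $\liminf\Delta(t)\ge\frac12\Phi_\eta(h)$. Thus $h$ minimizes $\Phi_\eta$, and the expansion follows. □

## 6. An example

Consider (D) or (N) with $A=-\Delta+1$, $f=0$, and a single equality constraint at $x_1$. Take a Lipschitz function $u_d$ on $X$ such that $u_d(x_1)=1$, $m\{u_d=0\}=0$, and $E=\{u_d<0\}$ is nonempty. Let $R_0=-\min u_d$, and choose the bounds $\beta=0$ and $\alpha=-R$ with $R>R_0$. Put $\bar u=\min\{u_d,0\}$, $\sigma_1=\bar y(x_1)$ and, for $\theta\ge0$,
$$
J(u)=\frac12\int_X(u-u_d)^2\,dm-\frac\theta2\int_\Omega(y_u-\bar y)^2\,dx.
$$
The lower bound is nowhere active. Conditions (3.2)–(3.3) hold with $\bar\lambda_1=0$, $\bar\varphi=0$ and $\bar d=-u_d^+$. Assumption (3.1) holds because $\varphi_1>0$ almost everywhere. Moreover $S_{\bar u}=L^2(E)$, the functional $G_1'(\bar u)$ is continuous on this space, and
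$$\mathcal L''(\bar u)h^2=\|h\|^2-\theta\|z_h\|_{L^2(\Omega)}^2.$$
Since $H_u(x_1,s)=s-1$, the compliances are
$$
\kappa_1^+=0,\qquad\kappa_1^-=\begin{cases}0&\text{if }\gamma>2,\\2\omega_1\log(1+R)&\text{if }\gamma=2,\\+\infty&\text{if }\gamma<2.\end{cases}
$$

Let $\theta_1$ and $\theta_2$ be the minima of $\|h\|^2/\|z_h\|^2_{L^2(\Omega)}$ over the nonzero elements of $L^2(E)$ and of $L^2(E)\cap\ker G_1'(\bar u)$, respectively. Both are attained, by compactness. Since the Green function is positive, a minimizer for $\theta_1$ does not change sign, so it is not in the kernel. Hence $\theta_1<\theta_2$.

Fix $\theta\in(\theta_1,\theta_2)$. Then $\mathcal L''(\bar u)$ is coercive on $L^2(E)\cap\ker G_1'(\bar u)$, which is the critical cone of [4]. So the second order hypotheses of [4, Theorem 4.2] hold. The form also takes negative values on $L^2(E)$. Therefore
$$
\min\{\mathcal L''(\bar u)h^2:\ h\in L^2(E),\ G_1'(\bar u)h=1\}=-1/\kappa^*
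$$
for some $\kappa^*\in(0,\infty)$. This number is independent of $R$ and depends on $u_d$ only through $E$.

For $\gamma\le2$ we have $C_{\bar u}=\{h\in L^2(E):G_1'(\bar u)h\ge0\}$, and on this cone
$$\Phi_0(h)=\mathcal L''(\bar u)h^2+\frac{(G_1'(\bar u)h)^2}{\kappa_1^-}.$$
Thus (5.11) holds if $\kappa_1^-<\kappa^*$, and $\Phi_0$ takes negative values if $\kappa_1^->\kappa^*$.

*Supercritical dimensions.* Here $C^\infty_{\bar u}=C_{\bar u}$. By Corollary 5.1, $\bar u$ is not a local solution, even in the sense of $L^\infty$. So [4, Theorem 4.2] does not extend to (D) with $n\ge5$, nor to (N) with $n\ge4$.

*Critical dimension.* Let $R^*=e^{\kappa^*/(2\omega_1)}-1$. After multiplying the negative part of $u_d$ by a small factor, we may suppose $R_0<R^*$. By Corollary 5.1, $\bar u$ has quadratic growth in an $L^\infty$ neighborhood for every $R>R_0$. By Theorems 5.1 and 5.2, it has quadratic growth in an $L^2$ neighborhood if $R_0<R<R^*$, and it is not a local solution in $L^2$ if $R>R^*$. All these problems have the same cost, state, multiplier, adjoint state and active sets. No condition expressed through those objects alone can therefore characterize local optimality in $L^2$.

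*The convex case.* The new term is also present for $\theta=0$. For Neumann control in dimension three, Theorem 5.3 gives, with $\Lambda=\int_E\varphi_1^2\,dm$ and as $t\downarrow0$,
$$
V(t)-V(0)\sim\frac{t^2}{2\Lambda},\qquad V(-t)-V(0)\sim\frac{t^2}{2\Lambda+\frac1\pi\log(1+R)}.
$$

## References

[1] D.G. Aronson, Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22** (1968) 607–694.

[2] T. Bayen, J.F. Bonnans and F.J. Silva, Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. *Trans. Amer. Math. Soc.* **366** (2014) 2063–2087.

[3] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems.* Springer, New York (2000).

[4] E. Casas, Necessary and sufficient optimality conditions for elliptic control problems with finitely many pointwise state constraints. *ESAIM: COCV* **14** (2008) 575–589.

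[5] E. Casas, K. Chrysafinos and M. Mateos, Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114 (2026).

[6] E. Casas, J.C. de los Reyes and F. Tröltzsch, Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. *SIAM J. Optim.* **19** (2008) 616–643.

[7] E. Casas and M. Mateos, Second order optimality conditions for semilinear elliptic control problems with finitely many state constraints. *SIAM J. Control Optim.* **40** (2002) 1431–1454.

[8] E. Casas, M. Mateos and A. Rösch, New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621 (2024).

[9] E. Casas and F. Tröltzsch, Second order necessary and sufficient optimality conditions for optimization problems and applications to control theory. *SIAM J. Optim.* **13** (2002) 406–431.

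[10] E. Casas, F. Tröltzsch and A. Unger, Second order sufficient optimality conditions for some state constrained control problems of semilinear elliptic equations. *SIAM J. Control Optim.* **38** (2000) 1369–1391.

[11] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018) 2097–2130.

[12] E.B. Davies, *Heat Kernels and Spectral Theory.* Cambridge University Press (1989).

[13] K. Krumbiegel and J. Rehberg, Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints. *SIAM J. Control Optim.* **51** (2013) 304–331.

[14] W. Littman, G. Stampacchia and H.F. Weinberger, Regular points for elliptic equations with discontinuous coefficients. *Ann. Scuola Norm. Sup. Pisa* **17** (1963) 43–77.

[15] A.A. Milyutin and N.P. Osmolovskii, *Calculus of Variations and Optimal Control.* American Mathematical Society, Providence (1998).

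[16] R.T. Rockafellar, Second-order optimality conditions in nonlinear programming obtained by way of epi-derivatives. *Math. Oper. Res.* **14** (1989) 462–484.

[17] F. Tröltzsch, *Optimal Control of Partial Differential Equations.* American Mathematical Society, Providence (2010).
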